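# Learning Rates of Two-Step and Kronecker Kernel Ridge Regression: an Exact Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step kernel ridge regression predicts labels of instance-task pairs by smoothing an $m\times q$ label matrix along each of its axes. Stock et al. (2016) gave the rate $\min(m,q)^{-1/4}$ for its zero-shot excess risk. We determine the worst-case risk up to constant factors, for all $m$ and $q$, under standard source and capacity conditions, allowing dependence within rows and columns. We also determine the minimax risk and show that Kronecker kernel ridge regression attains it. The two-step method is optimal when row and column effects are strong. With independent noise it can be polynomially slower, however it is tuned. More generally, we find the exact rate of the best sum of $J$ two-sided linear smoothers, for every $J$. An explicit combination of two-step models attains this rate and retains the hold-out shortcuts for new instances and tasks.

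## 1 Introduction to learning rates for pairwise prediction

A drug screen tests $m$ compounds against $q$ proteins, and an ecological survey records $m$ parasites on $q$ hosts. Such studies produce $mq$ labels from only $m+q$ sampled objects. Following multi-task terminology, we call the two kinds of objects *instances* and *tasks*. We ask how accurately the label of a new instance on a new task can be predicted.

Two kernel methods are in common use. Kronecker kernel ridge regression (KRR) fits one model with a product kernel. Two-step KRR, due to Pahikkala et al. (2014) and independently to Romera-Paredes and Torr (2015), performs one regression over instances and another over tasks.

Stock et al. (2016, Section 4.3) studied the two-step method as a spectral filter of qualification $\bar\nu=1/2$. Observing that the data contain $\min(m,q)$ independent pairs, they stated the excess risk bound
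$$O\big(\min(m,q)^{-\bar\nu/(2\bar\nu+1)}\big)=O\big(\min(m,q)^{-1/4}\big).$$
Stock et al. (2018) return to this spectral analysis, and we know of no sharper rate for the method.

Our main result, Theorem 3, replaces this bound by matching upper and lower bounds. Table 1 shows a special case. The parameter $r$ measures smoothness. The value $r=1/2$, which corresponds to qualification $1/2$, means that the regression function lies in the Hilbert space of the product kernel.

**Table 1.** Exact order of the worst-case excess risk for $m=q$, bounded kernels and unit noise in each entry.

| Row and column effects | $r$ | Two-step KRR | Best $J$-term smoother | Minimax, and Kronecker KRR |
|---|---|---|---|---|
| absent | $1/2$ | $m^{-2/3}$ | $m^{-2J/(2J+1)}$ | $m^{-1}$ |
| absent | $1$ | $m^{-1}$ | $m^{-4J/(3J+1)}$ | $m^{-4/3}$ |
| unit variance | $1/2$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
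| unit variance | $1$ | $m^{-2/3}$ | $m^{-2/3}$ | $m^{-2/3}$ |

Section 2 describes the sampling model and related work, and Section 3 defines the methods. Section 4 proves upper and lower bounds and combines them into exact rates. Section 5 treats cross-validation.

## 2 The zero-shot setting in pairwise learning

We consider complete label matrices and Setting D of Stock et al. (2016), in which both test objects are new. Instances $d_1,\dots,d_m$ are drawn from $\mu$ and tasks $t_1,\dots,t_q$ from $\nu$. Together they form the *design*. The labels are square integrable and have the form
$$Y_{ij}=F(d_i,t_j,U_i,V_j,W_{ij}),$$
where $U_i,V_j,W_{ij}$ are unobserved standard normal variables. All objects and unobserved variables are independent. This is the Aldous–Hoover form of an exchangeable array, used for dyadic regression by Graham et al. (2021).

Put $\rho=\mu\times\nu$ and $f_\rho(d,t)=E[Y_{11}\mid d_1=d,t_1=t]$. The excess risk of a predictor $f$ is $\|f-f_\rho\|_\rho^2$, the squared norm in $L^2(\rho)$. We bound its expectation; Markov's inequality then gives the same upper rates at any fixed confidence level.

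Decompose $Y_{ij}=f_\rho(d_i,t_j)+\varepsilon^d_{ij}+\varepsilon^t_{ij}+\varepsilon^0_{ij}$, where
$$\varepsilon^d_{ij}=E[Y_{ij}\mid d_i,t_j,U_i]-f_\rho(d_i,t_j),\qquad \varepsilon^t_{ij}=E[Y_{ij}\mid d_i,t_j,V_j]-f_\rho(d_i,t_j).$$
Given the design, the three noise arrays are centred. Distinct rows of $\varepsilon^d$ are then uncorrelated, as are distinct columns of $\varepsilon^t$ and distinct entries of $\varepsilon^0$. For the last fact, condition also on the shared $U_i$ or $V_j$.

We assume that the entries of the three arrays have conditional variances at most $\tau_d^2,\tau_t^2,\tau_0^2\in[0,1]$, respectively. Labels in $[-1,1]$ satisfy this with all levels equal to one. Independent noise corresponds to $\tau_d=\tau_t=0$. We write
$$n=\min(m,q),\qquad \eta_d=\frac{\tau_d^2}{m},\qquad \eta_t=\frac{\tau_t^2}{q},\qquad \eta_0=\frac{\tau_0^2}{mq}.$$

The instance and task kernels $k,g$ are measurable, have separable Hilbert spaces $\mathcal H_k,\mathcal H_g$, and satisfy $k(d,d),g(t,t)\le1$. Their integral operators $L_k,L_g$ have positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and $s_1\ge s_2\ge\cdots$, with orthonormal eigenfunctions $\phi_i$ and $\psi_j$. Put $L=L_k\otimes L_g$ and
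$$N_k(\lambda)=\sum_i\frac{\sigma_i}{\sigma_i+\lambda},\qquad N_g(\lambda)=\sum_j\frac{s_j}{s_j+\lambda},\qquad N_\Gamma(\lambda)=\sum_{i,j}\frac{\sigma_is_j}{\sigma_is_j+\lambda}.$$

**Definition 1.** For $r,p_d,p_t\in(0,1]$ and $Q\ge1$, the class $\mathcal P$ consists of all problems $(\mu,\nu,k,g,F)$ with the given noise bounds such that
$$f_\rho=L^rh\quad\text{for some }h\text{ with }\|h\|_\rho\le1,\tag{1}$$
$$N_k(\lambda)\le Q\lambda^{-p_d},\qquad N_g(\lambda)\le Q\lambda^{-p_t}\qquad(\lambda>0).\tag{2}$$

These are source and capacity conditions of the kind used by Caponnetto and De Vito (2007) for independent samples. For $p_d=p_t=1$, condition (2) holds automatically.

Several results on neighbouring settings are relevant. Lin (2000) found the minimax rate in tensor product Sobolev spaces when all input points are independent. Graham et al. (2021) found pointwise and uniform rates for dyadic regression over Hölder classes, with object effects of constant size. In that case the number of objects acts as the sample size. Xiao et al. (2013) proved a pointwise central limit theorem for the sandwich smoother, a spline analogue of the two-step method. None of these gives the risk of the methods below on a random product design.

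## 3 Pairwise learning using sums of ridge smoothers

### 3.1 Kronecker and two-step kernel ridge regression

Let $\mathcal H=\mathcal H_k\otimes\mathcal H_g$. Kronecker KRR is
$$f^{\rm KK}_\lambda=\arg\min_{w\in\mathcal H}\ \frac1{mq}\sum_{i,j}\big(Y_{ij}-w(d_i,t_j)\big)^2+\lambda\|w\|_{\mathcal H}^2 .$$
Let $\mathbf K,\mathbf G$ be the Gram matrices, and let $\mathbf k(d),\mathbf g(t)$ be the vectors of kernel values against the training objects. Ordinary KRR defines linear maps into $L^2(\mu)$ and $L^2(\nu)$,
$$S_\lambda\mathbf y=\mathbf k(\cdot)^\top(\mathbf K+m\lambda\mathbf I)^{-1}\mathbf y,\qquad S'_\lambda\mathbf y=\mathbf g(\cdot)^\top(\mathbf G+q\lambda\mathbf I)^{-1}\mathbf y .$$
Two-step KRR is $f^{\rm TS}=(S_{\lambda_d}\otimes S'_{\lambda_t})\mathbf Y$, that is,
$$f^{\rm TS}(d,t)=\mathbf k(d)^\top(\mathbf K+m\lambda_d\mathbf I)^{-1}\mathbf Y(\mathbf G+q\lambda_t\mathbf I)^{-1}\mathbf g(t).$$

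### 3.2 Staircase kernel ridge regression

Stock et al. (2016) close by asking whether other base learners or spectral filters would help in the two steps. The following class contains every linear choice.

**Definition 2.** A *$J$-term smoother* is a predictor $\sum_{l=1}^J\mathbf a_l(d)^\top\mathbf Y\,\mathbf b_l(t)$. Its square-integrable weight functions may depend on the design, the kernels, the marginals and the parameters of the class, but not on the labels.

Define $Z_a=\sum_{l=0}^{a-1}(p_t/p_d)^l$ and $\pi_a=Z_a/Z_J$, so that $0=\pi_0<\dots<\pi_J=1$. Since $p_dZ_a-p_tZ_{a-1}=p_d$, we have for $1\le a\le J$
$$p_d\pi_a+p_t(1-\pi_{a-1})=p_t+\frac{p_d}{Z_J}=:\gamma_J.\tag{3}$$
With $p=\max(p_d,p_t)$, this number is
$$\gamma_J=\frac{p_d^{J+1}-p_t^{J+1}}{p_d^J-p_t^J}\quad\text{if }p_d\ne p_t,\qquad \gamma_J=p\Big(1+\frac1J\Big)\quad\text{if }p_d=p_t .$$
In particular $\gamma_1=p_d+p_t$. By symmetry and (3), $p<\gamma_J\le p(1+1/J)$.

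Put $S_{(0)}=0$ and $S_{(a)}=S_{\lambda^{\pi_a}}$ for $a\ge1$. *Staircase KRR* is the $J$-term smoother
$$f^{\rm ST}_{J,\lambda}=\sum_{a=1}^J\Big(\big(S_{(a)}-S_{(a-1)}\big)\otimes S'_{\lambda^{1-\pi_{a-1}}}\Big)\mathbf Y.\tag{4}$$
It is a signed sum of $2J-1$ two-step models, and for $J=1$ it is two-step KRR.

The telescoping in (4) comes from Smolyak (1963) and the combination technique of Griebel et al. (1992). Jin et al. (2023) cover a bias contour by a similar staircase of ridge regressions to obtain nearly optimal operator learning from independent samples. What is new here is the exact rate for each $J$, with a lower bound over all $J$-term smoothers.

## 4 Theoretical analysis

We first bound the error of Kronecker KRR and derive the other upper bounds from it. We then prove lower bounds and assemble the rates.

### 4.1 An error bound for Kronecker kernel ridge regression

Write $k_d=k(d,\cdot)$, $\Sigma_k=E\,k_dk_d^*$ and $\hat\Sigma_k=m^{-1}\sum_ik_{d_i}k_{d_i}^*$. Let $N_k^\infty(\lambda)$ be the essential supremum of $\langle k_d,(\Sigma_k+\lambda)^{-1}k_d\rangle$. The same notation applies to $g$.

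**Definition 3.** A value $\lambda\in(0,1]$ is *stable for the instances* if
$$\text{(S1)}\quad m\lambda\ge1\qquad\text{or}\qquad\text{(S2)}\quad m\ge201\,\big(1+N_k^\infty(\lambda)\big)\log(e/\lambda).$$
Stability for the tasks is defined using $q$ and $g$.

Both conditions persist as $\lambda$ increases to $1$. Theorem 3 needs only (S1); condition (S2) gives faster rates for particular kernels.

For a cell $c=(i,j)$, put $x_c=k_{d_i}\otimes g_{t_j}$, and write $w_c=w(d_i,t_j)$ for any function $w$. Let $\Sigma=\Sigma_k\otimes\Sigma_g$, $\hat\Sigma=\hat\Sigma_k\otimes\hat\Sigma_g$ and $A=\hat\Sigma+\lambda$. The Kronecker fit to an array $y$ and the hat matrix are
$$w[y]=A^{-1}\frac1{mq}\sum_cy_cx_c,\qquad \mathbf H_{cc'}=\frac{\langle x_c,A^{-1}x_{c'}\rangle}{mq}.$$
Finally, let $f_\lambda=(\Sigma+\lambda)^{-1}E[(f_\rho)_cx_c]$ and $v=f_\rho-f_\lambda=\lambda(L+\lambda)^{-1}f_\rho$.

**Lemma 1.** The following hold for all $m,q\ge1$ and $\lambda>0$.

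(a) We have $w[f_\rho]-f_\lambda=A^{-1}\xi$, where $\xi=\frac1{mq}\sum_c(v_cx_c-E\,v_cx_c)$. Moreover, $E\|\xi\|_{\mathcal H}^2\le\frac{m+q-1}{mq}\|v\|_\rho^2$.

(b) Let $\varepsilon$ be $\varepsilon^d$, $\varepsilon^t$ or $\varepsilon^0$, and let $\mathcal V$ be $\eta_dN_k(\lambda)$, $\eta_tN_g(\lambda)$ or $\eta_0N_\Gamma(\lambda)$, respectively. For a fixed set $B$ of cells, let $\varepsilon_B$ equal $\varepsilon$ on $B$ and zero elsewhere. Then $E\,\varepsilon_B^\top\mathbf H\varepsilon_B\le|B|\,\mathcal V$.

*Proof.* (a) The identity, familiar from Smale and Zhou (2007), follows from $E\,v_cx_c=\lambda f_\lambda$. Each centred summand has second moment at most $\|v\|_\rho^2$ and is independent of all but $m+q-1$ summands.

(b) Let $\mathbf H^k=\mathbf K(\mathbf K+m\lambda\mathbf I)^{-1}$. The map $X\mapsto\operatorname{tr}X(X+\lambda)^{-1}$ is concave, so $E\operatorname{tr}\mathbf H\le N_\Gamma(\lambda)$ and $E\operatorname{tr}\mathbf H^k\le N_k(\lambda)$. By exchangeability,
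$$E\,\mathbf H_{cc}\le N_\Gamma(\lambda)/(mq),\qquad E\,\mathbf H^k_{ii}\le N_k(\lambda)/m.$$
For $\varepsilon^0$, the conditional mean of the quadratic form given the design is at most $\tau_0^2\sum_{c\in B}\mathbf H_{cc}$, which suffices.

For $\varepsilon^d$, note that the eigenvalues of $\mathbf G/q$ lie in $[0,1]$. Diagonalizing both Gram matrices therefore gives $\mathbf H\preceq\mathbf H^k\otimes\mathbf I$. The latter matrix couples only cells in the same column, and these are uncorrelated. The conditional mean is thus at most $\tau_d^2\sum_{(i,j)\in B}\mathbf H^k_{ii}$. The case $\varepsilon^t$ is symmetric. ∎

Under (S1), the next proof extends the leave-one-out arguments of Zhang (2003) and Mourtada and Rosasco (2022) from one added point to an added row and column. Under (S2), it adapts the usual covariance concentration argument (see Fischer and Steinwart, 2020).

We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_l\preceq b\mathbf I$ be independent centred symmetric matrices with $\sum_lEX_l^2\preceq\Lambda$. For $x\ge\|\Lambda\|^{1/2}+b/3$,
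$$P\Big(\lambda_{\max}\Big(\sum_lX_l\Big)\ge x\Big)\le4\frac{\operatorname{tr}\Lambda}{\|\Lambda\|}\exp\Big(-\frac{x^2/2}{\|\Lambda\|+bx/3}\Big).\tag{5}$$

**Theorem 1 (Kronecker KRR).** Suppose that $\lambda\in(0,1]$ satisfies (S1) for both instances and tasks, or (S2) for both. Then, for every $f_\rho\in L^2(\rho)$ and with an absolute constant $C$,
$$E\|f^{\rm KK}_\lambda-f_\rho\|_\rho^2\le C\Big(\|\lambda(L+\lambda)^{-1}f_\rho\|_\rho^2+\eta_dN_k(\lambda)+\eta_tN_g(\lambda)+\eta_0N_\Gamma(\lambda)\Big).$$

*Proof.* By linearity it suffices to show that $E\|w[f_\rho]-f_\rho\|_\rho^2\le C\|v\|_\rho^2$, and that $E\|w[\varepsilon]\|_\rho^2\le C\mathcal V$ for each noise array.

**Case (S1).** Extend the array by a row $0$ and a column $0$ drawn from the same model. Let $B$ be the set of $m+q+1$ new cells and let $o=(0,0)$. The pair $(d_0,t_0)$ is an independent test point. Put
$$\theta=\frac{|B|}{\lambda mq}\le3,\qquad \tilde A=A+\frac1{mq}\sum_{c\in B}x_cx_c^*\preceq(1+\theta)A.$$
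For an extended array $y$, let $w=w[y]$ be the fit on the original cells, and let $\tilde w=\tilde A^{-1}\frac1{mq}\sum_{\text{all }c}y_cx_c$. Then $\tilde w$ is the Kronecker fit on the extended array with parameter
$$\tilde\lambda=\frac{\lambda mq}{(m+1)(q+1)}\in[\lambda/4,\lambda].$$
Subtracting the two normal equations gives
$$\tilde w-w=A^{-1}\frac1{mq}\sum_{c\in B}(y_c-\tilde w_c)x_c.\tag{6}$$
Write $|X|_2=(EX^2)^{1/2}$. For each array considered, exchangeability implies that $(y_c,\tilde w_c)$ has the same law in every cell.

First take $y=f_\rho$. Since $\|x_c\|\le1$ and $\|A^{-1}\|\le1/\lambda$, equation (6) yields
$$|y_o-w_o|_2\le(1+\theta)\,|y_o-\tilde w_o|_2 .$$
Apply Lemma 1(a) to the extended array, and call its vector $\tilde\xi$. The mean square of $\tilde w-f_{\tilde\lambda}$ over all cells is at most $\|\tilde\xi\|_{\mathcal H}^2/\tilde\lambda$. Its expectation is therefore at most $\theta\|f_\rho-f_{\tilde\lambda}\|_\rho^2$. As $\|f_\rho-f_{\tilde\lambda}\|_\rho\le\|v\|_\rho$, we obtain $|y_o-\tilde w_o|_2\le(1+\sqrt\theta)\|v\|_\rho$.

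Next take $y=\varepsilon$ and put $\zeta=\frac1{mq}\sum_{c\in B}\varepsilon_cx_c$. Equation (6) gives
$$|w_o|_2\le(1+\theta)|\tilde w_o|_2+\big(E\|A^{-1}\zeta\|_{\mathcal H}^2\big)^{1/2}.$$
Since $\tilde\lambda\ge\lambda/4$, Lemma 1(b) holds for the extended hat matrix $\tilde{\mathbf H}$ with $4\mathcal V$ in place of $\mathcal V$. Averaging over all cells and using $\tilde{\mathbf H}^2\preceq\tilde{\mathbf H}$ gives $|\tilde w_o|_2^2\le4\mathcal V$. Furthermore,
$$\|A^{-1}\zeta\|_{\mathcal H}^2\le\frac{1+\theta}{\lambda}\langle\zeta,\tilde A^{-1}\zeta\rangle=\frac{1+\theta}{\lambda mq}\,\varepsilon_B^\top\tilde{\mathbf H}\varepsilon_B ,$$
whose expectation is at most $4\theta(1+\theta)\mathcal V$.

**Case (S2).** Let $\Omega$ be the event that $\hat\Sigma_k+\lambda\succeq\frac12(\Sigma_k+\lambda)$ and $\hat\Sigma_g+\lambda\succeq\frac12(\Sigma_g+\lambda)$. We first show that
$$P(\Omega^c\mid d_i,t_j)\le2\lambda^2\quad\text{for all }i,j.\tag{7}$$
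Put $z_l=(\Sigma_k+\lambda)^{-1/2}k_{d_l}$, $T=E\,z_lz_l^*\preceq I$ and $M=1+N_k^\infty(\lambda)$. Apply (5) to $X_l=(T-z_lz_l^*)/m$ for $l\ne i$, with $b=1/m$ and $x=1/4$. We may take $\Lambda=(M/m)(T+\Pi)$, where $\Pi$ is a rank-one projection. Then $\|\Lambda\|\le2M/m$ and $\operatorname{tr}\Lambda/\|\Lambda\|\le2/\lambda$. In infinite dimension, apply (5) to increasing finite-dimensional compressions and pass to the limit.

Outside an event of probability at most $(8/\lambda)e^{-m/(67M)}\le\lambda^2$, which does not involve $d_i$, we obtain
$$\frac1m\sum_{l\ne i}z_lz_l^*\succeq\frac{m-1}{m}T-\frac14I\succeq T-\frac12I .$$
Because $T+\lambda(\Sigma_k+\lambda)^{-1}=I$, this implies the first condition in $\Omega$. The same argument for the task vectors $z'_j=(\Sigma_g+\lambda)^{-1/2}g_{t_j}$ proves (7).

Let $D=(\Sigma_k+\lambda)\otimes(\Sigma_g+\lambda)$. Since $(\hat\Sigma_k+\lambda)\otimes(\hat\Sigma_g+\lambda)\preceq3A$, we have $\Sigma\preceq D\preceq12A$ on $\Omega$. Hence $\|A^{-1}\xi\|_\rho^2\le144\|D^{-1/2}\xi\|_{\mathcal H}^2$ on $\Omega$.

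The vector $D^{-1/2}\xi$ is the centred average of the vectors $v(d_i,t_j)\,z_i\otimes z'_j$. Each has second moment at most $N_k^\infty N_g^\infty\|v\|_\rho^2$. Two distinct centred vectors in the same row have expected inner product at most
$$N_k^\infty\,E\big\|E[v(d_1,t_1)z'_1\mid d_1]\big\|^2\le N_k^\infty\|v\|_\rho^2,$$
because $E\,z'_1z_1'^*\preceq I$. Columns are symmetric, and all other pairs are independent. Thus
$$E\|D^{-1/2}\xi\|_{\mathcal H}^2\le\Big(\frac{N_k^\infty N_g^\infty}{mq}+\frac{N_k^\infty}m+\frac{N_g^\infty}q\Big)\|v\|_\rho^2\le3\|v\|_\rho^2 .$$
On $\Omega^c$ we use $\|A^{-1}\xi\|_\rho^2\le2\lambda^{-2}\big(\frac1{mq}\sum_cv_c^2+\|v\|_\rho^2\big)$. By (7), this contributes at most $8\|v\|_\rho^2$. The bound for $w[f_\rho]$ follows.

For the noise, $\langle w[\varepsilon],Aw[\varepsilon]\rangle=\varepsilon^\top\mathbf H\varepsilon/(mq)$, so
$$\|w[\varepsilon]\|_\rho^2\le\big(12+\lambda^{-1}1_{\Omega^c}\big)\frac{\varepsilon^\top\mathbf H\varepsilon}{mq}.$$
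The first part has mean at most $12\mathcal V$. For $\varepsilon^d$, the proof of Lemma 1(b) bounds the conditional mean of the fraction by $\eta_d\operatorname{tr}\hat\Sigma_k/\lambda$. By (7),
$$E[1_{\Omega^c}\operatorname{tr}\hat\Sigma_k]\le2\lambda^2\operatorname{tr}\Sigma_k\le4\lambda^2N_k(\lambda).$$
The second part therefore has mean at most $4\mathcal V$. For $\varepsilon^t$ and $\varepsilon^0$, use $\hat\Sigma_g$ and $\hat\Sigma$ instead. ∎

### 4.2 Error bounds for the two-step and staircase models

**Theorem 2 (Two-step KRR).** Let $\lambda_d$ be stable for the instances and $\lambda_t$ for the tasks. Put $D_k=\lambda_d(L_k+\lambda_d)^{-1}$ and $D_g=\lambda_t(L_g+\lambda_t)^{-1}$. Then, with an absolute constant $C$,
$$\begin{aligned}E\|f^{\rm TS}-f_\rho\|_\rho^2\le C\Big(&\|(D_k\otimes I)f_\rho\|_\rho^2+\|(I\otimes D_g)f_\rho\|_\rho^2\\&+\eta_dN_k(\lambda_d)+\eta_tN_g(\lambda_t)+\eta_0N_k(\lambda_d)N_g(\lambda_t)\Big).\end{aligned}$$
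The last three terms alone bound the contribution of the noise.

*Proof.* Let $P_\lambda u=S_\lambda(u(d_1),\dots,u(d_m))^\top$ and $R_\lambda=I-P_\lambda$. Define $P'_\lambda,R'_\lambda$ likewise for tasks.

Apply Theorem 1 with a one-point task space, $g=1$, and $q$ so large that both stability conditions hold for the tasks. Kronecker KRR then reduces to ordinary KRR. The choices $Y_{ij}=u(d_i)$ and $Y_{ij}=U_i$ give, for stable $\lambda$ and all $u\in L^2(\mu)$,
$$E\|R_\lambda u\|_\mu^2\le C\|\lambda(L_k+\lambda)^{-1}u\|_\mu^2,\qquad E\|S_\lambda\|_{\rm HS}^2\le C\frac{N_k(\lambda)}m.\tag{8}$$
The same bounds hold for tasks. We now drop the subscripts $\lambda_d,\lambda_t$.

View $R$ as a deterministic operator from $L^2(\mu)$ to $L^2(\mu^m\times\mu)$. Then (8) says $R^*R\preceq CD_k^2$. Since instances and tasks are independent,
$$E\|(R\otimes R')f\|_\rho^2=\langle f,(R^*R\otimes R'^*R')f\rangle_\rho\le C^2\|(D_k\otimes D_g)f\|_\rho^2.\tag{9}$$
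The equality is immediate for finite sums of product functions. It extends by density, because the weights of $S$ and $S'$ are bounded. The same argument applies with either factor replaced by the identity. The signal is now controlled by
$$I-P\otimes P'=R\otimes I+I\otimes R'-R\otimes R'$$
and $\|D_g\|\le1$.

The entries of $\varepsilon^0$ are conditionally uncorrelated. They contribute at most $\tau_0^2\,E\|S\|_{\rm HS}^2\,E\|S'\|_{\rm HS}^2$, and (8) applies.

Row $i$ of $\varepsilon^d$ consists of the values at $t_1,\dots,t_q$ of a function $\omega_i$ determined by $(d_i,U_i)$, with $E[\|\omega_i\|_\nu^2\mid d_i]\le\tau_d^2$. Let $\mathbf e_i$ be the $i$-th unit vector. Cross terms between rows vanish, so
$$E\|(S\otimes S')\varepsilon^d\|_\rho^2=\sum_iE\big[\|S\mathbf e_i\|_\mu^2\,\|P'\omega_i\|_\nu^2\big]\le C\tau_d^2\,E\|S\|_{\rm HS}^2 .$$
Here we integrated first over the tasks, using the consequence $E\|P'\omega\|_\nu^2\le C\|\omega\|_\nu^2$ of (8). The array $\varepsilon^t$ is treated symmetrically. ∎

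From now on, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the smoothness and capacity parameters, and on $J$ where indicated. They never depend on $m$, $q$ or the noise levels.

**Corollary 1 (Staircase KRR).** For a problem in $\mathcal P$ and any $\lambda$ that is stable for instances and tasks,
$$E\|f^{\rm ST}_{J,\lambda}-f_\rho\|_\rho^2\lesssim J^2\big(\lambda^{2r}+\eta_d\lambda^{-p_d}+\eta_t\lambda^{-p_t}+\eta_0\lambda^{-\gamma_J}\big).$$

*Proof.* All parameters in (4) lie in $[\lambda,1]$ and are therefore stable. By Theorem 2, (2) and (3), the noise contribution of each of the $2J-1$ two-step models is at most a constant times the last three terms in parentheses.

For the signal, put $R_{(0)}=I$ and $R_{(a)}=R_{\lambda^{\pi_a}}$ for $a\ge1$. Telescoping shows that the error operator is
$$R_{(J)}\otimes I+\sum_{a=1}^J\big(R_{(a-1)}-R_{(a)}\big)\otimes R'_{\lambda^{1-\pi_{a-1}}}.$$
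For $r\le1$ we have $x\sigma^r/(\sigma+x)\le x^r$. By (1) and (9), the $a$-th summand applied to $f_\rho$ has root mean square norm $\lesssim(\lambda^{\pi_{a-1}}\lambda^{1-\pi_{a-1}})^r=\lambda^r$. The first term obeys the same bound. The triangle inequality completes the proof. ∎

### 4.3 Lower bounds

Write $\chi_{ij}=\phi_i\otimes\psi_j$. The first lemma is Assouad's method (see Tsybakov, 2009). Its reduction of row effects to a regression on $m$ points follows an idea of Graham et al. (2021).

**Lemma 2 (All estimators).** Fix the kernels and marginals, and a finite set $\mathcal I$ of index pairs. Suppose that the allowed regression functions include the ball of radius $\epsilon$ in the span of $\{\chi_{ij}:(i,j)\in\mathcal I\}$. Then every estimator has worst-case expected excess risk at least $\frac18\min(\epsilon^2,\eta_0|\mathcal I|)$. If all pairs in $\mathcal I$ have $j=1$, this also holds with $s_1\eta_d$ in place of $\eta_0$.

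*Proof.* Take noise $\tau_0W_{ij}$ and $\delta^2=\min(\epsilon^2/|\mathcal I|,\eta_0)$. Draw the coefficients of $f_\rho$ uniformly from $\{0,\delta\}^{\mathcal I}$. Changing one coefficient changes the law of the data by Kullback–Leibler divergence $\delta^2/(2\eta_0)\le1/2$. By Pinsker's inequality the total variation is at most $1/2$. Since $x^2+(x-\delta)^2\ge\delta^2/2$, each coefficient has Bayes risk at least $\delta^2/8$. Summing proves the first claim.

For the second, $f_\rho=u\otimes\psi_1$, and we take
$$Y_{ij}=\big(u(d_i)+\tau_d\sqrt{s_1}\,U_i\big)\psi_1(t_j).$$
This noise is allowed, because $\sqrt{s_1}\psi_1$ has unit norm in $\mathcal H_g$ and so is bounded by one. The divergence is now at most $\delta^2/(2s_1\eta_d)$, and the same argument applies. ∎

The next lemma explains why the number of terms matters. An accurate smoother must preserve components with large $\sigma_is_j$ and suppress most others. This forces a triangular pattern, which a matrix of small rank cannot approximate.

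**Lemma 3 ($J$-term smoothers).** Fix the kernels and marginals. Let $I_0,\dots,I_J$ and $I'_0,\dots,I'_J$ be indices of positive eigenvalues of $L_k$ and $L_g$. Under (1) and noise $\tau_0W_{ij}$, every $J$-term smoother has worst-case expected excess risk
$$\mathcal R\ge\frac{\delta}{4(J+1)^4},\qquad \delta=\min\Big\{\min_{a\le b}(\sigma_{I_a}s_{I'_b})^{2r},\ \eta_0\min_{a>b}I_aI'_b\Big\}.$$

*Proof.* Assume $\eta_0>0$ and $\mathcal R<\infty$. Write the smoother as a linear map $\mathbb S$ from label matrices to $L^2(\rho)$. Its risk is its noiseless risk plus $\tau_0^2E\|\mathbb S\|_{\rm HS}^2$, so each of these is at most $\mathcal R$.

Let $\mathbf X_{ij}$ be the matrix of values of $\chi_{ij}$ on the design. Then $E\|\mathbf X_{ij}\|_F^2=mq$. Define
$$w_{ij}=\langle\mathbb S\mathbf X_{ij},\chi_{ij}\rangle_\rho,\qquad \mathbf M_{ab}=\frac1{I_aI'_b}\sum_{i\le I_a}\sum_{j\le I'_b}w_{ij}\qquad(0\le a,b\le J).$$
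Each of the $J$ terms of $\mathbb S$ contributes to $w_{ij}$ a function of $i$ times a function of $j$. Hence the $(J+1)\times(J+1)$ matrix $\mathbf M$ has rank at most $J$, for every design.

Let $a\le b$. For $i\le I_a$ and $j\le I'_b$, the function $\sqrt\delta\,\chi_{ij}$ satisfies (1), so $\delta E(w_{ij}-1)^2\le\mathcal R$. Therefore $E|\mathbf M_{ab}-1|\le\sqrt{\mathcal R/\delta}$.

Let $a>b$. We have $w_{ij}=\langle\mathbf X_{ij},\mathbb S^*\chi_{ij}\rangle_F$ and $\sum_{i,j}\|\mathbb S^*\chi_{ij}\|_F^2\le\|\mathbb S\|_{\rm HS}^2$. By the Cauchy–Schwarz inequality,
$$E|\mathbf M_{ab}|\le\Big(\frac{mq\,E\|\mathbb S\|_{\rm HS}^2}{I_aI'_b}\Big)^{1/2}\le\sqrt{\mathcal R/\delta}.$$

Finally, let $\Theta_{ab}=1\{a\le b\}$. The inverse of $\Theta$ is the identity minus a shift, so its norm is at most $2$. Since $\mathbf M$ is singular,
$$\frac12\le\|\mathbf M-\Theta\|\le\sum_{a,b}|\mathbf M_{ab}-\Theta_{ab}|.$$
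Taking expectations gives $1/2\le(J+1)^2\sqrt{\mathcal R/\delta}$. ∎

We apply these lemmas to *block kernels*. Given sizes $I_0,\dots,I_J$, let the instance space be a disjoint union of blocks of these sizes. Give each block mass $1/(J+1)$, spread uniformly, and put
$$k(d,d')=\mu(d)^{1/p_d-1}\,1\{d=d'\}.$$
This kernel is bounded by one and has eigenvalues $\mu(d)^{1/p_d}$. Since $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^{p_d}$, it satisfies (2) with $Q=1$. Moreover,
$$\sigma_{I_a}\ge\big((J+1)I_a\big)^{-1/p_d}.\tag{10}$$
Block kernels for tasks are defined using $p_t$.

Lemma 3 does not cover parameters selected from the labels, for example by cross-validation. For two-step KRR the following lemma does.

**Lemma 4 (Arbitrary tuning).** There is a problem in $\mathcal P$ for which
$$E\inf_{\lambda_d,\lambda_t>0}\|f^{\rm TS}-f_\rho\|_\rho^2\gtrsim\eta_0^{2r/(2r+p_d+p_t)}.$$

*Proof.* Assume $\eta_0>0$. Put $\lambda=\eta_0^{1/(2r+p_d+p_t)}$, $I=\lceil\lambda^{-p_d}\rceil$ and $I'=\lceil\lambda^{-p_t}\rceil$. Then $\lambda^{2r}\le\eta_0II'\le4\lambda^{2r}$. Use block kernels with instance blocks $\{0\},\{1,\dots,I\}$ and task blocks $\{0\},\{1,\dots,I'\}$.

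Let $f_\rho(x,y)=\delta$ when exactly one of $x,y$ is zero, and let $f_\rho=0$ elsewhere. The eigenvalues of $L$ on this support are $\gtrsim\lambda$. Thus (1) holds with $\delta=c\lambda^r$ for a constant $c\in(0,1]$. Take noise $\tau_0W_{ij}$.

Let $m_x,q_y$ count the occurrences of $x,y$ in the design. Let $\bar Y_{xy}$ be the mean label at $(x,y)$, or zero if that pair is unobserved. The kernels are diagonal, so for all parameter values
$$f^{\rm TS}(x,y)=a_xb_y\bar Y_{xy},\qquad a_x,b_y\in[0,1],$$
where $a_x$ and $b_y$ vanish at unobserved objects.

For a binomial count, $E[1\{m_x>0\}/m_x]\le E[2/(m_x+1)]\le2/(m\mu(x))$. Hence, for $x\ge1$,
$$E\bar Y_{x0}^2\le\delta^2+16\eta_0I\lesssim\delta^2,$$
and likewise $E\bar Y_{0y}^2\lesssim\delta^2$. For $x,y\ge1$ and $\kappa>0$, the bound on the normal density gives
$$P\big(m_xq_y>0,\ |\bar Y_{xy}|<\delta/\kappa\big)\le\frac{\delta\,E\sqrt{m_xq_y}}{\kappa\tau_0}\le\frac1\kappa .$$
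By Markov's inequality, for a large constant $\kappa$ the following hold together with probability at least $1/2$:

- $|\bar Y_{x0}|\le\kappa\delta$ for at least $7/8$ of the $x\ge1$, and $|\bar Y_{0y}|\le\kappa\delta$ for at least $7/8$ of the $y\ge1$.
- At most $1/4$ of the pairs $x,y\ge1$ are observed and have $|\bar Y_{xy}|<\delta/\kappa$.

On this event, consider any parameter values. Suppose that $a_x<1/(2\kappa)$ for more than $1/4$ of the $x\ge1$. Then the error at $(x,0)$ is at least $\delta/2$ for at least $1/8$ of the $x\ge1$, and the excess risk is $\gtrsim\delta^2$. The same applies to the $b_y$.

Otherwise, $a_xb_y\ge1/(4\kappa^2)$ for at least $9/16$ of the pairs $x,y\ge1$, and these pairs are observed. On at least $5/16$ of the pairs we then have $|f^{\rm TS}|\ge\delta/(4\kappa^3)$ while $f_\rho=0$. Again the excess risk is $\gtrsim\delta^2$. ∎

### 4.4 Exact rates of convergence

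For a learning algorithm $\hat f$, put $\mathcal R(\hat f)=\sup_{\mathcal P}E\|\hat f-f_\rho\|_\rho^2$. Define
$$\Delta=n^{-2r}+\eta_d^{2r/(2r+p_d)}+\eta_t^{2r/(2r+p_t)}.$$
Let $\ell=\log(e/\eta_0)$ if $p_d=p_t<1$ and $\eta_0>0$, and let $\ell=1$ otherwise. Note that $\eta_0\ell\le1$.

**Theorem 3 (Setting D).** The following hold for all $m,q\ge1$ and all $\tau_d,\tau_t,\tau_0\in[0,1]$.

(i) The minimax risk over all algorithms is
$$\inf_{\hat f}\mathcal R(\hat f)\asymp\Delta+(\eta_0\ell)^{2r/(2r+p)},$$
and Kronecker KRR attains it.

(ii) For every $J\ge1$, the minimax risk over $J$-term smoothers is
$$\inf_{J\text{-term }\hat f}\mathcal R(\hat f)\asymp_J\Delta+\eta_0^{2r/(2r+\gamma_J)}.$$
Staircase KRR attains the upper bound with a constant $\lesssim J^2$.

(iii) The risk of optimally tuned two-step KRR is
$$\inf_{\lambda_d,\lambda_t}\mathcal R(f^{\rm TS})\asymp\Delta+\eta_0^{2r/(2r+p_d+p_t)},$$
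whether or not the parameters may depend on the labels.

The lower bounds hold even if $\mu$ and $\nu$ are known. The algorithms attaining the upper bounds do not use them.

*Proof.* **Upper bounds.** Put
$$\lambda_0=\max\{1/n,\ \eta_d^{1/(2r+p_d)},\ \eta_t^{1/(2r+p_t)}\}.$$
Every $\lambda\in[\lambda_0,1]$ satisfies (S1) on both sides. Corollary 1 with $\lambda=\max\{\lambda_0,\eta_0^{1/(2r+\gamma_J)}\}$ proves the upper bound in (ii). Taking $J=1$ proves it in (iii).

For (i), assume by symmetry that $p=p_d\ge p_t$. Since $j/2\le N_g(s_j)$, condition (2) gives $s_j\lesssim j^{-1/p_t}$. Also,
$$N_\Gamma(\lambda)=\sum_jN_k(\lambda/s_j)\le\sum_j\min\{Q(s_j/\lambda)^p,\ s_j/\lambda\}.$$
If $p=1$ or $p>p_t$, then $\sum_js_j^p\lesssim1$, so $N_\Gamma(\lambda)\lesssim\lambda^{-p}$. If $p=p_t<1$, splitting the sum at $j=\lambda^{-p}$ gives $N_\Gamma(\lambda)\lesssim\lambda^{-p}\log(e/\lambda)$. The bias term in Theorem 1 is at most $\lambda^{2r}$. The choice $\lambda=\max\{\lambda_0,(\eta_0\ell)^{1/(2r+p)}\}$ now proves the upper bound.

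**Lower bounds for all algorithms.** It suffices to treat each nonzero term separately.

For $m^{-2r}$, take a one-point task space with $g=1$, the instance space $\{0,1\}$, $\mu(1)=1/(2m)$ and $k(d,d')=dd'$. Then (2) holds and $\sigma_1=1/(2m)$. Consider noiseless labels from $f_\rho=\pm\sigma_1^r\phi_1$. With probability at least $1/2$, all $d_i$ are zero and the two signs give the same data. One sign therefore has risk at least $\frac12(2m)^{-2r}$. The term $q^{-2r}$ is symmetric.

For the row effects, put $\lambda=\eta_d^{1/(2r+p_d)}$. Take a one-point task space and a single instance block of size $\lceil\lambda^{-p_d}\rceil$. By (10), condition (1) contains a ball of radius $\gtrsim\lambda^r$. Lemma 2 gives risk $\gtrsim\lambda^{2r}$. Column effects are symmetric. The same construction with $\eta_0$, on the side with exponent $p$, gives $\eta_0^{2r/(2r+p)}$.

It remains to obtain the logarithm when $p_d=p_t<1$. On both sides take the positive integers, with masses proportional to $i^{-1/p}$ and the kernel $c\,1\{i=i'\}$. For small $c$, comparison with an integral verifies (2), and $\sigma_i=s_i\asymp i^{-1/p}$. Put $\lambda=(\eta_0\ell)^{1/(2r+p)}$ and $\mathcal I=\{(i,j):ij\le\lambda^{-p}\}$. On $\mathcal I$ we have $\sigma_is_j\gtrsim\lambda$. Furthermore,
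$$|\mathcal I|\gtrsim\lambda^{-p}\log(e/\lambda)\gtrsim\lambda^{-p}\ell,$$
because $\log(e/(\eta_0\ell))=\ell-\log\ell\ge\ell/2$. Lemma 2 gives risk $\gtrsim\lambda^{2r}$, which completes (i).

**Lower bounds in (ii) and (iii).** The term $\Delta$ is covered by (i). For (ii), put $\lambda=\eta_0^{1/(2r+\gamma_J)}$ and use block kernels with sizes
$$I_a=\lceil\lambda^{-p_d\pi_a}\rceil,\qquad I'_b=\lceil\lambda^{-p_t(1-\pi_b)}\rceil\qquad(0\le a,b\le J).$$
If $a\le b$, then (10) gives $\sigma_{I_a}s_{I'_b}\gtrsim_J\lambda^{\pi_a+1-\pi_b}\ge\lambda$. If $a>b$, then $\pi_b\le\pi_{a-1}$, and (3) gives $I_aI'_b\ge\lambda^{-\gamma_J}$. Lemma 3 yields risk $\gtrsim_J\lambda^{2r}$. For (iii), apply Lemma 4. ∎

Theorem 3 says exactly when the two-step method is minimax: its last term must be at most a constant times the rate in (i). This holds, for example, whenever $\tau_0\le\tau_d\tau_t$, since then $\eta_0\le\eta_d\eta_t\le\lambda_0^{2r+p_d+p_t}$. When the method is suboptimal, part (ii) with $J=1$ shows that no other pair of linear base learners improves its order.

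Adding terms does improve it. For $\eta_0>0$ and $J=\lceil\log(e/\eta_0)\rceil$, the inequality $\gamma_J\le p(1+1/J)$ shows that staircase KRR is within a factor $O(J^2)$ of the minimax risk.

The supremum in Theorem 3 includes the kernels. The same hierarchy also appears for fixed kernels.

**Corollary 2 (Fixed kernels).** Fix kernels and marginals satisfying (2), with $\sigma_i\ge ci^{-1/p_d}$ and $s_j\ge cj^{-1/p_t}$ for all $i,j$ and some $c>0$. Suppose that $N_k^\infty(\lambda),N_g^\infty(\lambda)\le Q\lambda^{-\alpha}$ for some $\alpha\in(0,1]$, and take the supremum over $F$ only. Then parts (i) and (ii) of Theorem 3 hold with $n^{-2r}$ replaced by $(\log(en)/n)^{2r/\alpha}$ in the upper bounds and omitted from the lower bounds. The constants may also depend on $c$ and $\alpha$.

*Proof.* In $\lambda_0$, replace $1/n$ by $\min\{1,C(\log(en)/n)^{1/\alpha}\}$. For large $C$, the selected parameter either satisfies (S2) on both sides or equals one and satisfies (S1). This gives the upper bounds. For the lower bounds, apply Lemmas 2 and 3 with the same index sets as above, using the assumed eigenvalue bounds in place of (10). ∎

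For example, take periodic Sobolev kernels of order $\beta>1/2$ and uniform marginals, so that $p_d=p_t=\alpha=1/(2\beta)$. Let $r=1/2$ and $m=q$, with independent unit noise. The term $(\log m/m)^{2\beta}$ is negligible, and the exact rates are
$$m^{-4\beta/(2\beta+1+1/J)}\ \text{ for $J$ terms},\qquad \Big(\frac{\log m}{m^2}\Big)^{2\beta/(2\beta+1)}\ \text{ for Kronecker KRR}.$$
The latter is the rate of Lin (2000) for $m^2$ independent points, although only $2m$ objects were sampled.

Finally, we identify classes on which the two-step method is optimal at every noise level. They require smoothness in each argument separately.

**Corollary 3 (Separate smoothness).** Let $r_d,r_t\in(0,1]$, and replace (1) by
$$f_\rho=(L_k^{r_d}\otimes I)h=(I\otimes L_g^{r_t})h',\qquad\|h\|_\rho,\|h'\|_\rho\le1.$$
Then two-step KRR attains the minimax risk, which has order
$$\epsilon^2=\max\Big\{m^{-2r_d},\ q^{-2r_t},\ \eta_d^{\frac{2r_d}{2r_d+p_d}},\ \eta_t^{\frac{2r_t}{2r_t+p_t}},\ \eta_0^{\frac{2}{2+p_d/r_d+p_t/r_t}}\Big\}.$$

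*Proof.* For the upper bound, apply Theorem 2 with $\lambda_d=\epsilon^{1/r_d}$ and $\lambda_t=\epsilon^{1/r_t}$. The constructions with a one-point space in Theorem 3 give the first four lower bounds. If the last term is the maximum, use single blocks of sizes $\lceil\epsilon^{-p_d/r_d}\rceil$ and $\lceil\epsilon^{-p_t/r_t}\rceil$. By (10), the class contains a ball of radius $\gtrsim\epsilon$ in the whole product space. Lemma 2 completes the proof. ∎

## 5 Efficient hold-out computation for the staircase model

A practical attraction of the two-step method is exact cross-validation for new instances (Setting B), new tasks (Setting C), or both (Setting D). The staircase model inherits this. As in Stock et al. (2016), the numbers added to the diagonals of the Gram matrices are kept fixed when objects are withheld.

Let $\mathbf H^k_a$ be the hat matrix of $S_{(a)}$, so that $\mathbf H^k_0=0$. Let $\mathbf H^g_a$ be the hat matrix of $S'_{\lambda^{1-\pi_a}}$. For any of these matrices, put $\bar{\mathbf H}=(\mathbf I-\operatorname{diag}\mathbf H)^{-1}(\mathbf H-\operatorname{diag}\mathbf H)$.

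**Corollary 4 (Settings B, C and D).** The staircase prediction for cell $(i,j)$, with row $i$ and column $j$ withheld, is entry $(i,j)$ of
$$\sum_{a=1}^J\big(\bar{\mathbf H}^k_a-\bar{\mathbf H}^k_{a-1}\big)\,\mathbf Y\,\big(\bar{\mathbf H}^g_{a-1}\big)^\top .$$
For Setting B, omit the bars on the task matrices. For Setting C, omit them on the instance matrices. All predictions can be computed in time $O(J(m^3+q^3))$.

*Proof.* For a single two-step model, the hold-out matrices in Settings B, C and D are $\bar{\mathbf H}^k\mathbf Y\mathbf H^g$, $\mathbf H^k\mathbf Y(\bar{\mathbf H}^g)^\top$ and $\bar{\mathbf H}^k\mathbf Y(\bar{\mathbf H}^g)^\top$ (Stock et al., 2016, Section 5.1). Model (4) is a fixed linear combination of two-step models, so these formulas add. The computation uses $O(J)$ matrix inversions and products. ∎

## 6 Conclusions and open questions

We have determined the worst-case zero-shot risk of two-step KRR on complete label matrices, together with the minimax risk. Under independent noise, the two-step method pays for the sum $p_d+p_t$ of the capacity exponents, whereas Kronecker KRR pays only for their maximum. The best $J$-term smoother pays exactly $\gamma_J$, which decreases from the sum to the maximum. Strong row and column effects remove the difference.

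The analysis covers $r\le1$ and uses the parameters of the class to choose the regularization. We have not shown that the hold-out scores of Section 5 select rate-optimal parameters. This question, and the extension to incomplete label matrices, remain open.
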